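\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\setlist[enumerate]{label=(\roman*),ref=(\roman*)}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\real}{\mathbb{R}}
\newcommand{\mcA}{\mathcal{A}}
\newcommand{\mcC}{\mathcal{C}}
\newcommand{\mcG}{\mathcal{G}}
\newcommand{\mcM}{\mathcal{M}}
\newcommand{\mcN}{\mathcal{N}}
\newcommand{\mcR}{\mathcal{R}}
\newcommand{\mcS}{\mathcal{S}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\spow}[2]{#1^{\langle #2\rangle}}
\DeclareMathOperator{\Img}{Img}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diag}{diag}
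\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{Weak Contraction in Two Norms for Time-Varying Network Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Weak contraction keeps the trajectories of a time-varying system on $\real^n$ at bounded distance from each other. For $n\ge2$, no single norm forces their differences to converge. We show that two norms in general position do. Given any two norms, for Lebesgue-almost every weight matrix in the second one, every time-varying system that is weakly contracting in both has convergent differences of trajectories. No strict contraction, persistent excitation, or connectivity is assumed.

The conclusion also holds for three explicit kinds of pairs: a polyhedral and a strictly convex norm, diagonally weighted $\ell_p$- and $\ell_q$-norms with $p\ne q$, and two Euclidean norms whose pencil has simple eigenvalues. For tame (for example, semialgebraic) norms we find the exact condition: only finitely many subspaces are ranges of projections that are nonexpansive in both norms. We also prove a converse theorem. A bounded set of matrices generates convergent solutions under arbitrary switching if and only if it is weakly contracting in $2n$ norms that separate points up to sign. Consequences include the entrainment of bounded trajectories to almost periodic inputs, and a convergence theorem for time-varying undirected networks whose repulsive couplings are uniformly dominated by the attractive ones.
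\end{abstract}

\section{Introduction}

\paragraph*{Problem description}
A network with a conservation law or a continuum of equilibria cannot be strictly contracting. It is often \emph{weakly contracting}, meaning that distances between trajectories do not increase. Jafarpour, Cisneros-Velarde, and Bullo~\cite{JCB} asked when this property leads to convergence, and gave several answers for time-invariant systems. One answer, which they call double contraction, combines two certificates: a norm in which the system is weakly contracting and a semi-norm in which it is strictly contracting.

In most networks the links, gains, and inputs change with time, and then one weak certificate is never enough. In dimension two or more, every norm admits a weakly contracting linear system with a solution that has no limit. This paper asks whether a second \emph{weak} certificate restores convergence.

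A dimension count suggests that it should not. Two nonincreasing functions only confine a limit set to a joint level set, typically of dimension $n-2$. Euler's rigid body, for instance, conserves two positive definite quadratic forms and has periodic motions. Contraction, however, constrains all pairs of trajectories at once. We show that this makes two norms in general position sufficient in every dimension.

\paragraph*{Literature review}
Strict contraction gives exponential forgetting of initial conditions and entrainment to periodic inputs~\cite{LS,RDS}. For time-invariant weakly contracting systems, \cite{JCB} proves a dichotomy between unboundedness and the existence of an equilibrium. It also gives conditions for convergence, based on analyticity in weighted $\ell_1$- or $\ell_\infty$-norms or on double contraction. Limit sets in strictly convex norms are described in~\cite{LvG,DS}. Periodic systems that are strictly contracting somewhere along a periodic orbit are treated in~\cite{Coogan}.

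Convergence under arbitrary time variation is best understood for averaging dynamics. Lorenz~\cite{Lorenz} proved it for type-symmetric weights, and Hendrickx and Tsitsiklis~\cite{HT} for cut-balanced weights. Touri and Nedi\'c~\cite{TN} and Bolouki and Malham\'e~\cite{BM} use absolute probability sequences, and \cite{PMC} covers a signed model. Chazelle~\cite{Chazelle} bounds the amount of motion. These arguments depend on the order of the real line and on the sign structure or diagonal dominance of the coefficients.

For general matrices, convergence of infinite products is studied in~\cite{DL,EKN}. Vladimirov, Elsner, and Beyn~\cite{VEB} proved that all left products from a \emph{finite} set converge exactly when the set is paracontracting in some norm. Balde and Jouan~\cite{BJ} describe the limit sets of switched systems with one weak quadratic Lyapunov function. Paracontraction is a strict inequality that must be checked for the system at hand. The condition developed here concerns the norms alone, and the system only has to satisfy non-strict matrix measure inequalities.

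\paragraph*{Contribution}
We call a system \emph{incrementally convergent} if the difference of any two trajectories has a limit. If such a system has an equilibrium, then all its trajectories converge. We define a geometric property of a finite family of norms, called \emph{rigidity}, and prove that weak contraction in a rigid family implies incremental convergence. The number of $\epsilon$-fluctuations of a difference of trajectories is bounded by a constant that depends only on $\epsilon$ and the norms.

The central result is that two norms are almost always rigid. For arbitrary norms $N_1,N_2$ on $\real^n$, possibly equal, the pair $(N_1,N_2(R\,\cdot))$ is rigid for Lebesgue-almost every $R$. No smoothness or strict convexity is required. The proof rests on the observation that the nonexpansive projections of a norm occupy at most half the dimensions of the manifold of projections. We also exhibit explicit rigid pairs, including every pair formed by a polyhedral and a strictly convex norm.

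Next, we show that the approach is exact in two senses. For a tame pair of norms, rigidity is necessary as well as sufficient for all weakly contracting systems to be incrementally convergent, and it is equivalent to a finiteness condition on projections. For a bounded set of Jacobians, convergence under arbitrary switching is equivalent to weak contraction in some rigid family. It is classical that exponential stability under switching corresponds to contraction in one norm~\cite{MP}, and that boundedness corresponds to weak contraction in one norm. The converse theorem identifies the certificate for the property that lies between them.

Finally, we extend the dichotomy of~\cite{JCB} to periodic, almost periodic, and more generally recurrent inputs, under weak contraction in a rigid family. We recover the convergence of cut-balanced networks and treat networks with repulsive couplings, which need not be diagonally dominant.

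Three limits should be stated. The converse theorem uses up to $2n$ norms, and we show that a number proportional to $n$ can be necessary. For norms that are not tame, our necessary and sufficient conditions do not coincide. And no convergence rate is obtained; none is possible, since time can be slowed down arbitrarily.

\paragraph*{Paper organization}
Section~\ref{sec:notation} fixes notation. Section~\ref{sec:rigid} studies rigid families of norms. Section~\ref{sec:systems} derives the consequences for dynamical systems, and Section~\ref{sec:converse} proves the converse theorem. Section~\ref{sec:app} treats networks. The Appendix bounds from below the number of norms needed in the converse theorem.

\section{Notation}\label{sec:notation}

We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. For $r>0$, the signed power $\spow{x}{r}$ has entries $\sign(x_i)|x_i|^r$. A \emph{projection} is an idempotent matrix. A \emph{continuum} is a compact connected set with more than one point. The letter $c$, possibly with a subscript, denotes a positive constant.

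Let $N$ be a norm on $\real^n$. A map $F$ is \emph{$N$-nonexpansive} if $N(F(x)-F(y))\le N(x-y)$. The matrix measure $\mu_N$ is a convex function, and $\mu_N(A)\le0$ holds exactly when $e^{tA}$ is $N$-nonexpansive for all $t\ge0$. For the $\ell_p$-norm we write $\mu_p$.

A finite family of norms is \emph{tame} if its members are definable in one polynomially bounded o-minimal structure on $\real$. Any family made of semialgebraic norms and weighted $\ell_p$-norms, $p\in[1,\infty]$, is tame~\cite{Miller}. We use the following standard facts~\cite{vdDM}, and only in statements that assume tameness. Sets described by first-order formulas in definable sets are definable. An infinite definable set contains an injective definable $C^1$ arc. Definable families of nonempty sets have definable selections, and definable curves are piecewise $C^1$. The connected components of the members of a definable family form a definable family. A definable function that tends to $0$ as $\eta\to0^+$ is $O(\eta^a)$ for some $a>0$.

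We consider systems
\begin{equation}\label{eq:sys}
\dot x=f(t,x),\qquad t\ge0,\quad x\in C,
\end{equation}
where $C\subseteq\real^n$ is convex with nonempty interior. We assume that every initial condition $x(s)=x_0\in C$ determines a unique absolutely continuous solution $\phi(t,s,x_0)\in C$ for $t\ge s$. The system is \emph{weakly contracting} with respect to a family of norms if every map $\phi(t,s,\cdot)$ is nonexpansive in each of them. It is \emph{incrementally convergent} if $\lim_{t\to\infty}(x(t)-y(t))$ exists for any two trajectories $x,y$.

Whenever we refer to the Jacobian $Df$, we assume that $f$ is measurable in $t$ and $C^1$ in $x$, with $f$ and $Df$ locally bounded by integrable functions of $t$. The difference of two trajectories then solves a linear equation whose matrix is an average of Jacobians. Hence $\mu_N(Df(t,x))\le0$ for all $(t,x)$ implies weak contraction with respect to $N$.

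\section{Rigid families of norms}\label{sec:rigid}

\subsection{Linear algebra of jointly nonexpansive matrices}

\begin{definition}[Joint ranges and rigidity]
Let $\mcN=(N_1,\dots,N_m)$ be a family of norms on $\real^n$, and let $\mcS$ be the set of matrices that are nonexpansive in all of them.
\begin{enumerate}
\item A \emph{joint projection} is a projection in $\mcS$. Its image is a \emph{joint range}.
\item We write $v\sim w$ if $w\in\mcS v$ and $v\in\mcS w$. The \emph{class} of $v$ is $[v]=\{w\mid w\sim v\}$.
\item The family $\mcN$ is \emph{rigid} if no class contains a continuum.
\end{enumerate}
\end{definition}

The set $\mcS$ is compact, convex, closed under products, and contains $\pm I$. Therefore $\sim$ is a closed equivalence relation, and each $N_i$ is constant on each class. Moreover, $\mu_{N_i}(M-I)\le0$ for every $M\in\mcS$.

\begin{lemma}[Properties of jointly nonexpansive maps]\label{lem:basic}
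For every family $\mcN$, the following statements hold.
\begin{enumerate}
\item\label{b:fix} If $M\in\mcS$, then $\Ker(M-I)$ is a joint range.
\item\label{b:mv} If $F:C\to\real^n$ is nonexpansive in every $N_i$, then $F(x)-F(y)\in\mcS(x-y)$ for all $x,y\in C$.
\item\label{b:iso} Each $v$ lies in a joint range $E$ with the following property. Every $w\in[v]$ equals $Uv$ for some linear map $U$ from $E$ onto a joint range that preserves every $N_i$.
\item\label{b:avg} If $M\in\mcS$, $\alpha\in(0,1)$, and $(1-\alpha)v+\alpha Mv\sim v$, then the segment from $v$ to $Mv$ lies in $[v]$.
\end{enumerate}
\end{lemma}

\begin{proof}
For part~\ref{b:fix}, the averages $\frac1k\sum_{j<k}M^j$ belong to $\mcS$. Any cluster point $P$ satisfies $MP=P$ and fixes $\Ker(M-I)$ pointwise. So $P$ is a joint projection onto this space.

For part~\ref{b:mv}, first let $x,y$ be interior points of $C$. Near the segment joining them, the mollifications of $F$ are smooth and nonexpansive in every $N_i$, so their Jacobians lie in $\mcS$. Integrate along the segment and pass to the limit, using that $\mcS$ is convex and compact. Interior points are dense in $C$, so the claim extends to all $x,y$.

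For the remaining parts, choose a joint projection $P$ of least rank among those that fix $v$, and let $E=\Img P$. We claim that
\begin{equation}\label{eq:minimal}
T\in\mcS,\quad Tv=v\quad\Longrightarrow\quad PT|_E=\mathrm{id}_E .
\end{equation}
Indeed, $\Ker(PT-I)$ is a joint range by part~\ref{b:fix}. It contains $v$ and is contained in $E$, so it equals $E$.

For part~\ref{b:iso}, let $w=M_1v$ and $v=M_2w$ with $M_1,M_2\in\mcS$. By~\eqref{eq:minimal}, $PM_2M_1P=P$. Hence $M_1PM_2$ is a joint projection onto $M_1E$. The map $U=M_1|_E$ has the nonexpansive left inverse $PM_2$, so it preserves every $N_i$.

For part~\ref{b:avg}, choose $M'\in\mcS$ that maps $(1-\alpha)v+\alpha Mv$ to $v$. By~\eqref{eq:minimal},
\[
\mathrm{id}_E=(1-\alpha)PM'|_E+\alpha PM'M|_E .
\]
Both maps on the right are $N_1$-nonexpansive. Therefore both fix every extreme point of the $N_1$-unit ball of $E$, and both equal the identity. Thus $PM'$ maps the whole segment from $v$ to $Mv$ to the point $v$. The segment also lies in $\mcS v$, by convexity.
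\end{proof}

For two norms, rigidity can be read off the joint ranges.

\begin{theorem}[Rigidity and joint ranges]\label{thm:ranges}
Let $\mcN=(N_1,N_2)$ be a pair of norms.
\begin{enumerate}
\item\label{r:suff} If there are finitely many joint ranges, then every class is finite, and $\mcN$ is rigid.
\item\label{r:nec} If $\mcN$ is tame and rigid, then there are finitely many joint ranges.
\end{enumerate}
\end{theorem}

\begin{proof}
For part~\ref{r:suff}, let $E=\Img P$ be a joint range, with $P\in\mcS$ a projection. Let $H$ be the compact group of linear maps of $E$ that preserve both norms. By Lemma~\ref{lem:basic}\ref{b:iso}, it is enough to prove that $H$ is always finite.

Suppose that $H$ is infinite. It is then a compact Lie group of positive dimension, so it contains a nontrivial circle subgroup $\{g_\theta\}$. On some plane in $E$, the map $g_\theta$ is conjugate to the rotation by $j\theta$ for an integer $j\ge1$. Thus
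\[
F=\{e\in E\mid g_{\pi/j}e=-e\}
\]
is a nonzero subspace, invariant under every $g_\theta$. It is the fixed space of $-g_{\pi/j}P\in\mcS$, so it is the image of a joint projection $\Pi$.

Let $u$ maximize $N_2/N_1$ on $F\setminus\{0\}$. By the Hahn--Banach theorem, there is a linear functional $\xi$ with $\xi(u)=1$ and
\[
|\xi(x)|\le\frac{N_2(x)}{N_2(u)}\le\frac{N_1(x)}{N_1(u)},\qquad x\in F.
\]
Therefore $x\mapsto\xi(\Pi x)u$ is a joint projection onto $\real u$. Every $g_\theta u$ is also a maximizer, so every line $\real g_\theta u$ is a joint range. The path $g_\theta u$, $\theta\in[0,\pi/j]$, joins $u$ to $-u$ inside an $N_1$-sphere. It therefore meets infinitely many lines, which is a contradiction.

For part~\ref{r:nec}, suppose that there are infinitely many joint ranges. Represent subspaces by their orthogonal projections. Then the joint ranges form an infinite definable set. By tameness, there is a $C^1$ curve $P(\tau)$, $\tau\in[0,1]$, of joint projections with pairwise distinct images. Their ranks are equal by continuity.

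We use Kato's parallel transport~\cite{Kato}. Let $\dot w=\dot Pw$ with $w(0)\in\Img P(0)$. Since $P\dot PP=0$, the vector $e=w-Pw$ solves $\dot e=-P\dot Pe$, so $w=Pw$ for all $\tau$. Consequently,
\[
P(\tau')w(\tau)=w(\tau')+o(|\tau'-\tau|)
\]
uniformly. Multiply the projections along finer and finer partitions, in either direction. The errors at most add up, because the factors are nonexpansive. Hence all points $w(\tau)$ lie in one class. The images of $P(\tau)$ are distinct, so $w$ is nonconstant for some choice of $w(0)$. Thus $\mcN$ is not rigid.
\end{proof}

\subsection{Almost every weighted pair is rigid}

\begin{theorem}[Generic rigidity]\label{thm:generic}
Let $N_1,N_2$ be arbitrary norms on $\real^n$. For Lebesgue-almost every invertible $R\in\real^{n\times n}$, the pair $(N_1,N_2(R\,\cdot))$ has finitely many joint projections, and hence is rigid.
\end{theorem}

\begin{proof}
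Fix a rank $k\in\{1,\dots,n-1\}$ and put $d=k(n-k)$. The projections of rank $k$ form a closed submanifold $\mcM\subset\real^{n\times n}$ of dimension $2d$, on which $GL_n(\real)$ acts transitively by conjugation. Let $X_i\subset\mcM$ be the compact set of $N_i$-nonexpansive projections of rank $k$. We must show that $\{P\in X_1\mid RPR^{-1}\in X_2\}$ is finite for almost every $R$.

\emph{(Step 1: a trace inequality).} Let $P,P'\in X_i$. The matrix $PP'$ is nonexpansive and has rank at most $k$. So it has at most $k$ nonzero eigenvalues, each of modulus at most one. It follows that
\begin{equation}\label{eq:trace}
\tr\big((P-P')^2\big)=2k-2\tr(PP')\ge0 .
\end{equation}

\emph{(Step 2: $X_i$ has at most half the dimension of $\mcM$).} Fix $P_0\in X_i$ and choose a basis in which $P_0=\diag(I_k,0)$. The tangent space of $\mcM$ at $P_0$ consists of the matrices with zero diagonal blocks. Thus, near $P_0$, the diagonal blocks of a point of $\mcM$ are smooth functions of its off-diagonal blocks, with zero derivative at $P_0$.

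For $P,P'\in\mcM$ near $P_0$, write $\Delta=P-P'$ in blocks and set
\[
a=\Delta_{12}+\Delta_{21}^\T,\qquad b=\Delta_{12}-\Delta_{21}^\T .
\]
Then
\[
2\tr(\Delta^2)=|a|^2-|b|^2+2\tr(\Delta_{11}^2)+2\tr(\Delta_{22}^2).
\]
In a small enough neighborhood of $P_0$ we have $2|\Delta_{11}|^2+2|\Delta_{22}|^2\le\frac12(|a|^2+|b|^2)$. If $P,P'\in X_i$, inequality~\eqref{eq:trace} now gives $|b|^2\le3|a|^2$, and so $|\Delta|\le c|a|$.

In other words, the linear map $P\mapsto P_{12}+P_{21}^\T\in\real^{k\times(n-k)}$ is bi-Lipschitz on the part of $X_i$ near $P_0$. By compactness, for every $\epsilon\in(0,1]$ the set $X_i$ contains an $\epsilon$-net with at most $c\epsilon^{-d}$ points.

\emph{(Step 3: counting intersections).} Fix a compact set $\mcR\subset GL_n(\real)$. By transitivity, $R\mapsto RPR^{-1}$ is a submersion onto $\mcM$, and it depends smoothly on $P$. Cover $\mcR\times X_1$ by finitely many charts in which this submersion is a coordinate projection. We obtain
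\begin{equation}\label{eq:vol}
\mathrm{Leb}\{R\in\mcR\mid |RPR^{-1}-Q|\le r\}\le cr^{2d}
\end{equation}
for all $P\in X_1$, $Q\in X_2$, and $r>0$.

Take $\epsilon$-nets $\{P_l\}$ of $X_1$ and $\{Q_j\}$ of $X_2$ as in Step~2, and let $c_1=1+\max_{R\in\mcR}|R||R^{-1}|$. Let $\nu_\epsilon(R)$ be the number of pairs $(l,j)$ such that $|RP_lR^{-1}-Q_j|\le c_1\epsilon$. There are $O(\epsilon^{-2d})$ pairs in total. By~\eqref{eq:vol}, the integral $\int_\mcR\nu_\epsilon(R)\,dR$ is therefore bounded independently of $\epsilon$.

Suppose that $R\in\mcR$ admits $q$ distinct joint projections of rank $k$. Each one contributes a pair $(l,j)$, and these pairs are distinct when $\epsilon$ is small. Hence $\liminf_{\epsilon\to0}\nu_\epsilon(R)\ge q$. Fatou's lemma, applied along a sequence $\epsilon\to0$, shows that there are finitely many such projections for almost every $R\in\mcR$.

Exhaust $GL_n(\real)$ by compact sets and let $k$ vary. Ranks $0$ and $n$ contribute only $0$ and $I$. Rigidity follows from Theorem~\ref{thm:ranges}\ref{r:suff}.
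\end{proof}

\begin{remark}[Comparison with literature]
Step~2 adapts Minty's parametrization of monotone sets~\cite{Minty}, in the pseudo-Riemannian form that McCann, Pass, and Warren~\cite{MPW} used in optimal transport. Step~3 is an elementary upper bound of the kind given by kinematic formulas~\cite{Howard}. We are not aware of an earlier use of either idea for nonexpansive projections.
\end{remark}

\subsection{Explicit rigid pairs}

\begin{theorem}[Explicit rigid pairs]\label{thm:explicit}
Each of the following pairs has finitely many joint ranges, and hence is rigid.
\begin{enumerate}
\item\label{e:poly} $N_1$ is polyhedral, and $N_2$ has a unique minimizer on every proper face of the unit ball of $N_1$. This holds whenever $N_2$ is strictly convex. It also holds when $N_1$ is a diagonally weighted $\ell_\infty$-norm and $N_2$ is a strictly increasing function of $|x_1|,\dots,|x_n|$.
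\item\label{e:lp} $N_1(x)=\|D_1x\|_p$ and $N_2(x)=\|D_2x\|_q$, where $1\le p<q\le\infty$ and $D_1,D_2$ are positive diagonal matrices.
\item\label{e:euc} $N_i(x)^2=x^\T Q_ix$, where $Q_1,Q_2\succ0$ and $Q_1^{-1}Q_2$ has simple eigenvalues.
\end{enumerate}
In case~\ref{e:euc}, the pair is not rigid if an eigenvalue is repeated.
\end{theorem}

\begin{proof}
Let $P$ be a joint projection with image $E\ne\{0\}$.

For part~\ref{e:poly}, let $B$ be the unit ball of $N_1$ and let $u$ be a vertex of the polytope $E\cap B$. Let $F$ be the face of $B$ that contains $u$ in its relative interior. For each $x\in F$, write $u=\alpha x+(1-\alpha)x'$ with $x'\in F$ and $\alpha\in(0,1)$. Then $u=\alpha Px+(1-\alpha)Px'$ with $Px,Px'\in E\cap B$. Since $u$ is a vertex, $Px=u$, and so $N_2(u)\le N_2(x)$. Thus $u$ is the minimizer of $N_2$ on $F$. It follows that $E$ is spanned by a subset of one fixed finite set.

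For a strictly convex $N_2$, uniqueness of the minimizers is clear. On a face of a box, a strictly increasing $N_2$ is minimized only by setting the free coordinates to zero.

For part~\ref{e:lp}, the cases $p=1$ and $q=\infty$ follow from part~\ref{e:poly}, after exchanging the norms if necessary. Let $1<p<q<\infty$. Since $p\ne q$, a diagonal change of coordinates gives $N_1(x)^p=\sum_im_i|x_i|^p$ and $N_2(x)^q=\sum_im_i|x_i|^q$ with the same positive weights $m_i$.

Set $J_p(v)=\diag(m)\spow{v}{p-1}$. Up to a positive factor, this is the unique norming functional of $v\neq0$ for $N_1$. If $Pv=v$, then $P^\T J_p(v)$ takes the same value at $v$ and has no larger dual norm, so it equals $J_p(v)$. If $P^\T J_p(v)=J_p(v)$, then strict convexity gives $Pv=v$. Therefore $J_p(E)=\Img P^\T$. In the same way $J_q(E)=\Img P^\T$.

Hence $E$ is invariant under $v\mapsto\spow{v}{r}$, where $r=(q-1)/(p-1)>1$. For $v\in E$ with $\|v\|_\infty=1$, the iterates of this map converge to a vector $s\in E\cap\{0,\pm1\}^n$. The vector $v-s\in E$ has smaller support than $v$. By induction on the support, $E$ is spanned by vectors in $\{0,\pm1\}^n$.

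For part~\ref{e:euc}, a projection onto $E$ is $N_i$-nonexpansive exactly when its kernel is $(Q_iE)^\perp$. So the joint ranges are the invariant subspaces of the diagonalizable matrix $Q_1^{-1}Q_2$. There are finitely many of these exactly when the eigenvalues are simple. The last assertion follows from Theorem~\ref{thm:ranges}\ref{r:nec}.
\end{proof}

The argument for part~\ref{e:lp} is a finite-dimensional relative of the classical description of contractive projections in $L_p$~\cite{Ando}.

\section{Time-varying weakly contracting systems}\label{sec:systems}

\subsection{Convergence}

\begin{theorem}[Rigidity and incremental convergence]\label{thm:main}
Let $\mcN$ be a rigid family of norms, and let system~\eqref{eq:sys} be weakly contracting with respect to $\mcN$.
\begin{enumerate}
\item\label{m:conv} The system is incrementally convergent.
\item\label{m:fluct} For each $\epsilon\in(0,1]$ there is a number $K(\epsilon)$, depending only on $\mcN$ and $\epsilon$, with the following property. If $\delta$ is a difference of trajectories and $\delta(0)\ne0$, then at most $K(\epsilon)$ nonoverlapping intervals $[s,t]$ satisfy
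\[
N_1(\delta(t)-\delta(s))\ge\epsilon N_1(\delta(0)).
\]
If $\mcN$ is tame, then $K(\epsilon)\le c\epsilon^{-r}$ for some $c,r>0$.
\item\label{m:lin} If $f(t,x)=A(t)x$ on $\real^n$, with $A$ locally integrable, then the limits of the trajectories form a joint range.
\end{enumerate}
There is also a discrete-time counterpart.
\begin{enumerate}[resume]
\item\label{m:disc} Let $\alpha\in(0,1)$, and let the maps $F_k:C\to C$ be nonexpansive in every norm of $\mcN$. Then the difference of any two solutions of $x_{k+1}=(1-\alpha)x_k+\alpha F_k(x_k)$ converges.
\end{enumerate}
\end{theorem}

\begin{proof}
All distances in this proof are measured in $N_1$. Part~\ref{m:conv} follows from part~\ref{m:fluct} by the Cauchy criterion.

For part~\ref{m:fluct}, define the compact sets
\[
Z_\eta(v)=\{w\in\mcS v\mid\dist(v,\mcS w)\le\eta\}.
\]
Let $\varrho(\eta)$ be the supremum of the diameters of their connected components, over all $v$ in the unit ball. We claim that $\varrho(\eta)\to0$ as $\eta\to0$. Otherwise there are $\eta_j\to0$, $v_j\to v$, and components of $Z_{\eta_j}(v_j)$ with diameters bounded away from zero. A subsequence of these components converges in the Hausdorff metric to a continuum. Since $\mcS$ is compact, this continuum lies in $[v]$, contradicting rigidity.

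Choose $\eta>0$ with $\varrho(\eta)<\epsilon$, and rescale $\delta$ so that $N_1(\delta(0))=1$. Lemma~\ref{lem:basic}\ref{b:mv} gives $\delta(t)\in\mcS\delta(s)$ whenever $t\ge s$. Let $[s_1,t_1],\dots,[s_K,t_K]$ be intervals as in the statement, in increasing order.

Suppose that $N_1(\delta(s_j)-\delta(s_i))\le\eta$ for some $i<j$. Then the connected set $\delta([s_i,s_j])$ lies in $Z_\eta(\delta(s_i))$ and has diameter at least $\epsilon$, which is impossible. So the points $\delta(s_i)$ of the unit ball are pairwise more than $\eta$ apart. Comparing volumes gives
\[
K\le(1+2/\eta)^n .
\]
If $\mcN$ is tame, then $\varrho$ is definable, so $\varrho(\eta)=O(\eta^a)$ for some $a>0$. This yields the polynomial bound.

For part~\ref{m:lin}, let $\Phi(t,s)\in\mcS$ be the transition matrix. By part~\ref{m:conv}, the limit $\Psi(s)=\lim_{t\to\infty}\Phi(t,s)$ exists. We have $\Psi(0)=\Psi(s)\Phi(s,0)$ with $\Phi(s,0)$ invertible, so all $\Psi(s)$ have the same image $E$. Any cluster point $P$ of $\Psi(s)$ as $s\to\infty$ satisfies $P\in\mcS$, $\Img P\subseteq E$, and $P\Psi(0)=\Psi(0)$. Thus $P$ is a joint projection onto $E$.

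For part~\ref{m:disc}, the difference satisfies $\delta_{k+1}=(1-\alpha)\delta_k+\alpha M_k\delta_k$ with $M_k\in\mcS$. Since $\delta_l\in\mcS\delta_k$ for $l\ge k$, all cluster points of $(\delta_k)$ lie in one class. If $(v,M)$ is a cluster point of $(\delta_k,M_k)$, then $(1-\alpha)v+\alpha Mv\sim v$. Lemma~\ref{lem:basic}\ref{b:avg} and rigidity give $Mv=v$. Therefore $\delta_{k+1}-\delta_k\to0$. The cluster set of a bounded sequence with vanishing steps is connected, so by rigidity it is a point.
\end{proof}

Combining this with Theorems~\ref{thm:generic} and~\ref{thm:explicit} gives the main result.

\begin{corollary}[Two-norm principle]\label{cor:two}
Let $N_1,N_2$ be any norms on $\real^n$. For Lebesgue-almost every invertible $R$, every system~\eqref{eq:sys} that is weakly contracting with respect to $N_1$ and $N_2(R\,\cdot)$ is incrementally convergent. If it has an equilibrium, then all its trajectories converge. The exceptional set of matrices $R$ depends only on the two norms, and it does not contain $R=I$ for the pairs in Theorem~\ref{thm:explicit}\ref{e:poly}--\ref{e:euc}.
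\end{corollary}

\begin{remark}[Comparison with literature]
The double contraction theorem of~\cite[Section~V]{JCB} assumes time invariance, a subspace of equilibria, and strict contraction toward that subspace. In return it gives an exponential rate. Corollary~\ref{cor:two} needs none of the three assumptions, and the fluctuation bound takes the place of the rate. Neither result contains the other.

The Euclidean case is a test by linear matrix inequalities. If $Q_iDf+Df^\T Q_i\preceq0$ everywhere for $i=1,2$, where $Q_i\succ0$ and $Q_1^{-1}Q_2$ has simple eigenvalues, then the system is incrementally convergent.
\end{remark}

For finite sets of matrices in discrete time, convergence of all products implies that trajectories have finite length~\cite{VEB}. The next example shows that this mechanism cannot explain Corollary~\ref{cor:two}.

\begin{example}[Convergence with infinite length]
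Let $u(t)=\sin(t)/(1+t)$ and
\[
\dot x_1=-u(t)^2x_1,\qquad\dot x_2=u(t)x_1-x_2 .
\]
The Jacobian satisfies $\mu_2\le0$ and $\mu_\infty\le0$. If $x_1(0)>0$, then $x_1(t)=\bar x+O(1/t)$ with $\bar x>0$. Solving the second equation gives $\dot x_2=\bar x(\sin t+\cos t)/(2t)+O(t^{-2})$. So the trajectory converges but has infinite length.
\end{example}

\subsection{Necessity of rigidity}

\begin{theorem}[Exactness of the criterion]\label{thm:exact}
Let $\mcN$ be a family of norms on $\real^n$.
\begin{enumerate}
\item\label{x:curve} Suppose that some class contains a nonconstant Lipschitz curve. Then there is a bounded, piecewise constant $A(t)$, with $\mu_{N_i}(A(t))\le0$ for all $i$ and $t$, such that $\dot x=A(t)x$ has a solution without a limit.
\item\label{x:one} The hypothesis of part~\ref{x:curve} holds if $n\ge2$ and $\mcN$ consists of one norm.
\item\label{x:tame} If $\mcN$ is tame, then all systems that are weakly contracting with respect to $\mcN$ are incrementally convergent if and only if $\mcN$ is rigid. For a tame pair, this happens if and only if there are finitely many joint ranges.
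\end{enumerate}
\end{theorem}

\begin{proof}
For part~\ref{x:curve}, traverse the curve back and forth. This gives a nonconstant $1$-periodic curve $w$ inside the class, with Lipschitz constant $L$ in $N_1$. Let $h$ be the reciprocal of a positive integer. For each integer $l$, choose $M_l\in\mcS$ with $M_lw(lh^2)=w(lh^2+h)$. Set $A_h(t)=(M_l-I)/h$ on $[lh^2,(l+1)h^2)$. Then $\mu_{N_i}(A_h(t))\le0$ and
\[
N_1\Big(A_h(t)w(t)-\frac{w(t+h)-w(t)}{h}\Big)\le2Lh .
\]
By dominated convergence, the integral of $N_1(\dot w-A_hw)$ over one period tends to zero with $h$.

Given $\epsilon>0$, choose $h_j$ so that this integral over $[j,j+1)$ is at most $\epsilon2^{-j-1}$, and use $A_{h_j}$ on that interval. By variation of constants, the solution with $x(0)=w(0)$ stays within distance $\epsilon$ of $w$ forever. For small $\epsilon$ it has no limit. Stretching the $j$th interval by the factor $1/h_j$ turns the coefficients into the bounded matrices $M_l-I$.

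For part~\ref{x:one}, let $v,w$ be unit vectors and let $\xi$ be a norming functional of $v$. The map $x\mapsto\xi(x)w$ is nonexpansive and sends $v$ to $w$. Hence the unit sphere is a single class.

For part~\ref{x:tame}, sufficiency is Theorem~\ref{thm:main}. If $\mcN$ is tame and not rigid, some class is an infinite definable set. It contains a $C^1$ arc, so part~\ref{x:curve} applies. The statement about pairs follows from Theorem~\ref{thm:ranges}.
\end{proof}

\subsection{Dichotomy and entrainment}

Let $\theta_t$ be a continuous flow on a compact metric space $\Omega$. Assume that it is \emph{minimal}, that is, every orbit is dense. Consider the forced systems
\begin{equation}\label{eq:forced}
\dot x=g(\theta_t\omega,x),\qquad\omega\in\Omega,
\end{equation}
where $g$ is continuous and is locally Lipschitz in $x$, uniformly in $\omega$. When $\Omega$ is a point, a circle, or a torus, we obtain time-invariant, periodic, or quasi-periodic systems. The hull of an almost periodic input is another example. A \emph{response} is a continuous map $h:\Omega\to C$ such that $t\mapsto h(\theta_t\omega)$ solves~\eqref{eq:forced} for every $\omega$.

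\begin{theorem}[Dichotomy under recurrent inputs]\label{thm:entrain}
Let $C$ be closed, and let~\eqref{eq:forced} be weakly contracting with respect to a rigid family $\mcN$ for every $\omega$. Then exactly one of the following holds:
\begin{enumerate}
\item there is no response, and all trajectories are unbounded;
\item for every $\omega$ and every trajectory $x$, there is a response $h$ with $x(t)-h(\theta_t\omega)\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
If a response exists, then all trajectories are bounded by weak contraction. So it is enough to show that a bounded trajectory $x$ approaches a response.

The limit set of $(\theta_t\omega,x(t))$ in $\Omega\times C$ contains a minimal nonempty compact forward invariant set $Y$. By minimality, $Y$ projects onto $\Omega$, and every point of $Y$ has a backward extension in $Y$. Let $D$ be the maximum of $N_1(p-q)$ over all points $(\omega',p),(\omega',q)\in Y$ with a common first component.

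Extend a maximizing pair backward in $Y$. By weak contraction and maximality, its distance equals $D$ at all negative times. A cluster point at time $-\infty$ then gives two trajectories in $Y$, with the same input, whose distance is $D$ at all positive times. By Theorem~\ref{thm:main}, their difference converges to a vector $b$ with $N_1(b)=D$.

Let $Y'$ be the set of $(\omega',p)\in Y$ such that $(\omega',p+b)\in Y$ and the trajectories from these two points differ by $b$ for all $t\ge0$. This set is closed and forward invariant. It is nonempty, as one sees by taking a cluster point at time $+\infty$ of the pair above. Hence $Y'=Y$. So the compact set $Y$ is mapped into itself by translation by $b$, which forces $b=0$ and $D=0$.

Thus $Y$ is the graph of a map $h$. The map is continuous because $Y$ is compact, and so it is a response. Finally, $N_1(x(t)-h(\theta_t\omega))$ is nonincreasing, and it tends to zero along a sequence because $Y$ lies in the limit set.
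\end{proof}

In particular, bounded trajectories converge to equilibria in the time-invariant case, and to $T$-periodic solutions under a $T$-periodic input. Conclusions of this type are known for monotone skew-product semiflows~\cite{JZ}. Here a second norm replaces the order structure.

\section{A converse theorem}\label{sec:converse}

\begin{theorem}[Convergence is weak contraction in several norms]\label{thm:converse}
For a nonempty bounded set $\mcA\subset\real^{n\times n}$, the following statements are equivalent.
\begin{enumerate}
\item\label{c:sw} For every piecewise constant signal $A(t)\in\mcA$, all solutions of $\dot x=A(t)x$ converge.
\item\label{c:sep} There are norms $N_1,\dots,N_{2n}$ with $\mu_{N_i}\le0$ on $\mcA$, such that $N_i(v)=N_i(w)$ for all $i$ only if $w=\pm v$.
\item\label{c:rig} There is a rigid family of norms with $\mu_{N_i}\le0$ on $\mcA$.
\item\label{c:nl} Every system~\eqref{eq:sys} whose Jacobian takes values in the closed convex hull of $\mcA$ is incrementally convergent.
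\end{enumerate}
\end{theorem}

\begin{proof}
Under~\ref{c:sep}, each class has at most two points, which gives~\ref{c:rig}. Statement~\ref{c:rig} implies~\ref{c:nl} by Theorem~\ref{thm:main} and the convexity of matrix measures. Statement~\ref{c:sw} is a special case of~\ref{c:nl}.

It remains to derive~\ref{c:sep} from~\ref{c:sw}. Let $\mcG_0$ be the set of finite products of matrices $e^{tA}$ with $t\ge0$ and $A\in\mcA$. Let $\mcG$ be its closure.

\emph{(Step 1: $\mcG$ is compact).} The vectors $v$ for which $\mcG_0v$ is bounded form an invariant subspace $V$. The elements of $\mcG_0$ are invertible, so they also map the complement of $V$ into itself. Starting from any $v\notin V$, we could therefore alternate between running for one unit of time and steering to an arbitrarily large norm. This would produce an unbounded solution. Hence $V=\real^n$, and $\mcG$ is a compact semigroup. All its elements are nonexpansive in the norm
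\[
N_1(x)=\max_{M\in\mcG}|Mx| .
\]

\emph{(Step 2: products in $\mcG$ converge).} Let $v_k=M_kv_{k-1}$ with $M_k\in\mcG$. Given $\epsilon>0$, replace each $M_k$ by an element of $\mcG_0$ within $\epsilon2^{-k}$ in the operator norm of $N_1$. The resulting sequence stays within $\epsilon N_1(v_0)$ of $(v_k)$. It consists of samples of a switched solution. If the total time is infinite, it converges by~\ref{c:sw}. If the total time is finite, it converges because $\mcA$ is bounded. Since $\epsilon$ is arbitrary, $(v_k)$ is a Cauchy sequence.

\emph{(Step 3: symmetric hulls of orbits determine points).} Let $B(v)=\conv(\mcG v\cup-\mcG v)$. We claim that $w\in B(v)$ and $v\in B(w)$ together imply $w=\pm v$. Write
\[
w=\sum\nolimits_i\alpha_i\sigma_iM_iv,\qquad v=\sum\nolimits_j\beta_j\sigma'_jM'_jw .
\]
Here the sums are finite, $\alpha$ and $\beta$ are positive probability vectors, $\sigma_i,\sigma_j'\in\{\pm1\}$, and $M_i,M'_j\in\mcG$. Let $F$ be the common fixed space of these matrices.

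Starting from $v_0=v$, apply alternately a random $M_i$ and a random $M'_j$, drawn independently with laws $\alpha$ and $\beta$. Let $v_k$ be the state after $k$ steps and $s_k$ the product of the corresponding signs. By independence, $\mathbb E[s_{2k}v_{2k}]=v$.

By Step~2, the sequence $(v_k)$ converges. Almost surely each matrix is used infinitely often, so the limit lies in $F$. Bounded convergence gives
\[
\dist(v,F)\le\mathbb E[\dist(v_{2k},F)]\to0 .
\]
Hence $v\in F$, and so $w=av$ with $|a|\le1$. Then $w\in F$, and so $v=bw$ with $|b|\le1$. This proves the claim.

\emph{(Step 4: invariant semi-norms separate points).} Let $\mcC$ be the convex cone of semi-norms $\nu$ such that $\nu(Mx)\le\nu(x)$ for all $M\in\mcG$ and all $x$. Suppose that $w\ne\pm v$. By Step~3, we may assume that $w\notin B(v)$. Then some linear functional $\xi$ satisfies $\xi(w)>\max_{M\in\mcG}|\xi(Mv)|$. The semi-norm $\nu(x)=\max_{M\in\mcG}|\xi(Mx)|$ belongs to $\mcC$ and has $\nu(w)>\nu(v)$.

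\emph{(Step 5: $2n$ norms are enough).} We follow the probabilistic embedding argument of~\cite{SYC}. Let $\Sigma$ be the unit sphere of $N_1$. The cone $\mcC$ is complete for uniform convergence on $\Sigma$. Define
\[
\Sigma_\epsilon=\{(v,w)\in\Sigma^2\mid |v-w|\ge\epsilon,\ |v+w|\ge\epsilon\}.
\]
Let $U_\epsilon$ be the set of $g\in\mcC^{2n-1}$ with $g(v)\ne g(w)$ on $\Sigma_\epsilon$. It is open, since $\Sigma_\epsilon$ is compact. We show that it is dense.

By Step~4 and compactness, there is a tuple $h\in\mcC^r$ such that $|h(v)-h(w)|$ is bounded away from zero on $\Sigma_\epsilon$. Given $g\in\mcC^{2n-1}$, consider
\[
g_W=g+Wh\in\mcC^{2n-1},\qquad W\in[0,1]^{(2n-1)\times r}.
\]
These maps have a common Lipschitz constant. For a fixed $(v,w)\in\Sigma_\epsilon$, the matrices $W$ with $|g_W(v)-g_W(w)|\le\eta$ form a set of measure $O(\eta^{2n-1})$, uniformly in $(v,w)$. The set $\Sigma_\epsilon$ has an $\eta$-net of size $O(\eta^{-(2n-2)})$. So $\{W\mid g_W\notin U_\epsilon\}$ has outer measure $O(\eta)$ for every $\eta$, and it is a null set. Taking $W$ close to zero proves density.

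By Baire's theorem, some $g$ belongs to $U_{1/j}$ for every $j\geq1$. The norms $N_1$ and $N_{1+i}=N_1+g_i$, $i=1,\dots,2n-1$, satisfy~\ref{c:sep}.
\end{proof}

\begin{remark}[Comparison with literature]
The sum of the norms in~\ref{c:sep} decreases strictly over every interval on which a solution is nonconstant. Theorem~\ref{thm:converse} therefore contains a counterpart of the paracontraction theorem of~\cite{VEB} for continuous time and for infinite sets of matrices. The Appendix shows that the number of norms in~\ref{c:rig} must grow linearly with $n$ in the worst case.
\end{remark}

\section{Application to network systems}\label{sec:app}

In this section the weights may depend measurably on time, and no connectivity is assumed. Each result is proved by exhibiting a rigid pair, so Theorems~\ref{thm:main} and~\ref{thm:entrain} apply as well.

\subsection{Averaging and flow systems with a second certificate}

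Nonlinear averaging systems satisfy $\mu_\infty(Df)\le0$, and nonlinear flow systems satisfy $\mu_1(Df)\le0$. By Theorem~\ref{thm:exact}\ref{x:one}, neither inequality alone gives convergence.

\begin{theorem}[Time-varying averaging and flow systems]\label{thm:avg}
Let $J=Df(t,x)$. System~\eqref{eq:sys} is incrementally convergent in each of the following cases.
\begin{enumerate}
\item\label{a:quad} There are $p\in\{1,\infty\}$ and $Q\succ0$ such that, for all $(t,x)$, $\mu_p(J)\le0$ and $QJ+J^\T Q\preceq0$.
\item\label{a:cut} There is $\kappa\ge1$ such that, for all $(t,x)$ and all $V\subset\{1,\dots,n\}$, $\mu_\infty(J)\le0$ and
\begin{equation}\label{eq:cut}
\sum_{i\notin V,\,j\in V}|J_{ij}|\le\kappa\sum_{i\in V,\,j\notin V}|J_{ij}| .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
In case~\ref{a:quad}, one norm is polyhedral and the other is strictly convex.

In case~\ref{a:cut}, let $N(z)=\sum_i\kappa^{-i}y_i$, where $y_1\ge\dots\ge y_n$ are the sorted moduli of the entries of $z$. This is a norm, strictly increasing in each modulus. By Theorem~\ref{thm:explicit}\ref{e:poly}, it forms a rigid pair with the $\ell_\infty$-norm. It remains to check that $\mu_N(J)\le0$.

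Fix $J$ and consider a solution of $\dot z=Jz$. At almost every time, after relabeling the nodes in sorted order, $\mu_\infty(J)\le0$ gives $\dot y_i\le\sum_j|J_{ij}|(y_j-y_i)$. Hence $\frac{d}{dt}N(z)\le\sum_{l<n}(y_l-y_{l+1})\gamma_l$, where
\[
\gamma_l=\sum_{j\le l<i}\kappa^{-i}|J_{ij}|-\sum_{i\le l<j}\kappa^{-i}|J_{ij}| .
\]
The weights are at most $\kappa^{-l-1}$ in the first sum and at least $\kappa^{-l}$ in the second. So~\eqref{eq:cut} with $V=\{1,\dots,l\}$ gives $\gamma_l\le0$.
\end{proof}

\begin{remark}[Comparison with literature]
Case~\ref{a:cut} is essentially the convergence statement for cut-balanced systems in~\cite{HT,PMC}, and the geometrically weighted sorted sum comes from~\cite{HT}. We include it to show that this theorem is an instance of the two-norm principle. Those papers also identify the limiting clusters, which we do not. In case~\ref{a:quad} the matrix $Q$ need not be diagonal, and no reciprocity between nodes is required.
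\end{remark}

\subsection{Diffusive networks with repulsive couplings}

Consider scalar nodes coupled over an undirected graph:
\begin{equation}\label{eq:signed}
\dot x_i=g_i(t,x_i)-\sum_{j\ne i}\psi_{ij}(t,x_i-x_j).
\end{equation}
Each $g_i$ is nonincreasing in $x_i$ and may contain an external input, and $\psi_{ij}(t,r)=-\psi_{ji}(t,-r)$. The slopes $w_{ij}=\partial_r\psi_{ij}(t,x_i-x_j)$ are symmetric and may be negative. Let $L_+(t,x)$ and $L_-(t,x)$ be the Laplacians with weights $\max(w_{ij},0)$ and $\max(-w_{ij},0)$.

For constant linear couplings and $g_i=0$, the stability condition is $L_-\preceq L_+$; see~\cite{ZB} for its relation to effective resistance. The next theorem shows that any uniform margin in this condition permits arbitrary time variation.

\begin{theorem}[Networks with repulsive couplings]\label{thm:signed}
Suppose that $L_-(t,x)\preceq\vartheta L_+(t,x)$ for all $(t,x)$.
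\begin{enumerate}
\item\label{s:yes} If $\vartheta\in[0,1)$, then~\eqref{eq:signed} is weakly contracting in the $\ell_p$-norm for all $p$ near $2$, and is incrementally convergent.
\item\label{s:no} If $\vartheta=1$, incremental convergence can fail, even with three nodes, linear couplings, and $g_i=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
For part~\ref{s:yes}, we use a two-sided inequality of Stroock--Varopoulos type. There are constants $c_p\to1$, as $p\to2$, such that for all real $a\ne b$,
\begin{equation}\label{eq:SV}
c_p^{-1}\le\frac{(a-b)(\spow{a}{p-1}-\spow{b}{p-1})}{(\spow{a}{p/2}-\spow{b}{p/2})^2}\le c_p .
\end{equation}
To see this, use symmetry and homogeneity to take $a=1$ and $b\in[-1,1)$. The ratio extends to a continuous function of $(b,p)\in[-1,1]\times[3/2,3]$, with value $4(p-1)/p^2$ at $b=1$. It equals $1$ when $p=2$, and uniform continuity gives~\eqref{eq:SV}.

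The Jacobian is $J=\diag(\partial_{x_i}g_i)-L_++L_-$. For $z\in\real^n$, put $y=\spow{z}{p/2}$. Applying~\eqref{eq:SV} on each edge gives
\begin{align*}
(\spow{z}{p-1})^\T Jz&\le-c_p^{-1}y^\T L_+y+c_p\,y^\T L_-y\\
&\le(\vartheta c_p-c_p^{-1})\,y^\T L_+y .
\end{align*}
Thus $\mu_p(J)\le0$ whenever $\vartheta c_p^2\le1$, which holds for all $p$ near $2$. Two different exponents give a rigid pair by Theorem~\ref{thm:explicit}\ref{e:lp}.

For part~\ref{s:no}, let $(w(\tau),v(\tau))$ be a rotating orthonormal basis of the plane $\{x\in\real^3\mid x_1+x_2+x_3=0\}$, with $w'=v$ and $v'=-w$. The matrix $vv^\T$ is symmetric and positive semidefinite, with zero row sums. So it equals $L_+-L_-$ with $L_-\preceq L_+$.

Take $\tau=\log(t+t_0)$ and $\dot x=-vv^\T x$. Writing $x=aw+bv$, we get
\[
\dot a=\dot\tau\,b,\qquad\dot b=-b-\dot\tau\,a .
\]
Start from $(a,b)=(1,0)$. Since $|a|\le1$, we have $|b|\le c/(t+t_0)$ with $c$ independent of $t_0\ge1$. Hence $|a-1|\le c/t_0$. For large $t_0$, the solution stays close to the rotating vector $w(\tau)$ and has no limit.
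\end{proof}

\section{Conclusion}

For time-varying systems in dimension at least two, no single norm turns weak contraction into incremental convergence, while almost every weighted pair of norms does. For tame pairs the exact condition is that there be finitely many joint ranges. For bounded sets of Jacobians, convergence under arbitrary switching always comes from weak contraction in finitely many norms.

Two questions remain open. For norms that are not tame, there is a gap between our sufficient condition (no class contains a continuum) and our necessary condition (no class contains a nonconstant Lipschitz curve). It would also be useful to determine, from integrals of the coefficients, which joint range a given linear system selects, as~\cite{HT,TN} do for averaging dynamics.

\appendix[The number of norms in the converse theorem]

\begin{theorem}[Linearly many norms can be necessary]
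There is an integer $k_0$ with the following property. For every $d\ge1$ and $n=k_0d+1$, some compact set $\mcA\subset\real^{n\times n}$ satisfies the statements of Theorem~\ref{thm:converse}, while every rigid family with $\mu_{N_i}\le0$ on $\mcA$ has more than $d$ members.
\end{theorem}

\begin{proof}
By Assouad's theorem~\cite{Assouad}, there are $k_0$ and a map $\gamma:[0,1]\to\real^{k_0}$ such that $|\gamma(s)-\gamma(s')|^2$ is bounded above and below by positive multiples of $|s-s'|$. For $s\in[0,1]^d$, let $\iota(s)\in\real^n$ be the Euclidean normalization of $(1,\gamma(s_1),\dots,\gamma(s_d))$. Then $|\iota(s)-\iota(s')|^2$ is also comparable to $|s-s'|$. Put
\[
Z=\iota([0,1]^d),\qquad\mcA=\{vv^\T-I\mid v\in Z\}.
\]

\emph{(Step 1: all switched solutions converge).} The sets $Z$ and $-Z$ are disjoint. Let $\rho(u)=\dist(u,Z\cup-Z)$. Whitney's extension theorem~\cite[Chapter~VI]{Stein} implies that a function on a compact set with $|g(z)-g(z')|\le c|z-z'|^2$ has a $C^{1,1}$ extension whose gradient vanishes on that set. Hence there are functions $g_1,\dots,g_d$ with $g_j(\pm\iota(s))=s_j$ and $|\nabla g_j|\le c\rho$.

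For a nonzero solution of $\dot x=(v(t)v(t)^\T-I)x$, put $u=x/|x|$ and $\beta=(1-(v^\T u)^2)^{1/2}$. Then
\[
\tfrac{d}{dt}\log|x|=-\beta^2,\qquad|\dot u|\le\beta,\qquad\rho(u)^2\le2\beta^2 .
\]
If $\int_0^\infty\beta^2=\infty$, then $x\to0$. Otherwise, $|x|$ converges. Each $g_j(u)$ converges too, because its derivative is $O(\beta^2)$. The function $\rho(u)^2$ is Lipschitz in time and integrable, so it tends to zero. Therefore the limit set of $u$ lies in $\{\pm\iota(s)\}$ for a single $s$. Since this limit set is connected, $u$ converges, and so does $x$.

\emph{(Step 2: $d$ norms are not enough).} Let $N_1,\dots,N_m$, with $m\le d$, satisfy $\mu_{N_i}\le0$ on $\mcA$. For $v\in Z$, the matrix $vv^\T=\lim_{t\to\infty}e^{t(vv^\T-I)}$ is nonexpansive, that is,
\begin{equation}\label{eq:tangent}
|v^\T x|\,N_i(v)\le N_i(x).
\end{equation}
A continuous map from a $d$-dimensional cube to $\real^{m-1}$, with $m-1<d$, has a fiber of positive dimension~\cite[Chapter~VI]{HW}. Such a fiber, being compact, contains a continuum. So all the ratios $N_i/N_1$ are constant on some continuum $Y\subseteq Z$.

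For $v,w\in Y$, the matrix $\frac{N_1(v)}{N_1(w)}wv^\T$ belongs to $\mcS$ by~\eqref{eq:tangent}, and it maps $v/N_1(v)$ to $w/N_1(w)$. Thus the continuum $\{v/N_1(v)\mid v\in Y\}$ lies in one class, and the family is not rigid.
\end{proof}

\end{document}
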